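\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Td}{T^{\mathrm{dead}}}
\newcommand{\Tu}{T^{\mathrm{unif}}}
\newcommand{\Ts}{T^{\mathrm{stop}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{The Price of Expiring Links:\\[2pt]
Sharp Limits of Peer Selection in\\
Intermittently Connected Decentralised Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

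\begin{document}
\maketitle

\begin{abstract}
\noindent
A device in a mobile learning network probes $K$ neighbours and then exchanges
models with one that is still in range. The PROSE analysis of this decision
guarantees selection regret $\eps$ after about $2K\log K/\eps^2$ probes. On a
static graph the logarithm can be removed. We determine what can be removed when
up to $m$ links expire, with exact leading constants as $K\to\infty$ and
$\eps\to0$ with $\eps\ge K^{-1/3}$. We prove that: (i) for an exchange at a fixed
deadline, the optimal budget is $(K/(4e)+m\log K/6)/\eps^2$, so departures restore
the logarithm for every adaptive policy; (ii) for a guarantee that holds
simultaneously over all departures, as that of PROSE does, the optimal budget for
$m\to\infty$ is $(m^{1/3}+(K-m)^{1/3})^3\log m/(2\eps^2)$ up to $m=K/2$, and from
there on the PROSE bound is optimal including its constant; and (iii) a receiver
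that chooses when to exchange needs only the static budget $K/(4e\eps^2)$ against
any fixed departure schedule, even if all peers but one leave. Together, the first
and third results give the exact value of optimal stopping under link expiry.
\end{abstract}

% ====================================================================
\section{Introduction}
\label{sec:intro}

In decentralised federated learning each device chooses its own partners. It can
test a candidate with cheap, noisy probes, but in a mobile network the candidates
leave while they are being tested. \citet{prose} formalised this situation and
proposed the policy PROSE. Theorem~4 and Corollary~2 of that paper bound its
\emph{selection regret}, the shortfall of the chosen peer against the best peer
still in range. Without drift, after $n$ probes of each of $K$ peers, the regret is
at most $\sqrt{2\log(2Kn_{\max}/\delta)/n}$ with probability $1-\delta$, where
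$n_{\max}$ caps the probes per peer. When $\log(n_{\max}/\delta)=o(\log K)$, regret
$\eps$ therefore costs, to first order,
\begin{equation}
T^{\mathrm{PROSE}}=\frac{2K\log K}{\eps^2}
\label{eq:prose}
\end{equation}
probes.

The logarithm looks like the by-product of a union bound, and on a static graph it
is one: elimination algorithms need only $O(K/\eps^2)$ probes \citep{evendar2006}.
They save effort by studying a few promising peers closely. With expiring links
those may be the wrong peers. Suppose that a convoy of equally good peers drives
away and leaves one member behind in a crowd of worse ones. To recognise that
member, the receiver must have studied it closely before knowing that it would
stay. We ask how much this costs, and whether a good choice of the moment of
exchange avoids the cost.

\paragraph{Contribution and scope.}
We prove matching lower and upper bounds for three forms of the guarantee, when at
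most $m$ peers leave.
\begin{enumerate}
\item \textbf{The price of a departure.} At a fixed deadline, each possible
departure adds $\log K/(6\eps^2)$ probes to the static budget. The optimal policy
gives promising peers random, widely unequal probe counts (\Cref{sec:deadline}).
\item \textbf{Optimality of the PROSE constant.} We find the optimal budget for a
guarantee that covers all departures at once. For $m\ge K/2$ it is
\eqref{eq:prose} (\Cref{sec:uniform}).
\item \textbf{The value of stopping.} A receiver that may exchange at any time pays
nothing for departures, to first order, and need not know $m$ (\Cref{sec:stop}).
\end{enumerate}
The results concern many peers and small regret. We exclude model drift in order to
isolate link expiry; the lower bounds carry over to any model that contains the
drift-free case.

% ====================================================================
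\section{Related Work}
\label{sec:related}

\paragraph{Peer selection by optimal stopping.}
\citet{sage} and \citet{prose} treat the choice of a learning partner as a stopping
problem. We take the probe model and the regret criterion from the latter, which
gives upper bounds on this regret and no lower bound.

\paragraph{Selection from a fixed set.}
Without departures, selection regret is the simple regret of \citet{bubeck2011}.
\citet{hassidim2020} sharpened median elimination to $K\log(1/\delta)/(2\eps^2)$
samples for large $K$ and small $\delta\ge1/K$, and we borrow their device of
keeping a random subset in reserve. Our screen is the one-sided test of
\citet{wald1947}; \citet{li2023} analyse large selection problems through similar
boundary crossings. The term $K/(4e\eps^2)$ belongs to this static theory. We derive
it because we need it in the presence of departures, but our contribution is the
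dependence on $m$. The order $K\log m/\eps^2$ in \Cref{sec:uniform} is familiar from
selecting $m$ good arms \citep{kalyanakrishnan2012}; what is new there is the sharp
constant. In best-arm retention \citep{chen2025} the learner itself decides which
arms are discarded.

\paragraph{Changing availability and random timing.}
Work on mortal and sleeping bandits \citep{chakrabarti2008,kleinberg2010} studies
cumulative regret. Such a bound controls selection at a uniformly random time, but
not at a given deadline. Randomising against deletions that are fixed in advance is
also used in submodular summarisation, where values are observed exactly
\citep{kazemi2018}. The idea of defeating a fixed sequence by acting at a random
time comes from selective prediction \citep{drucker2013,qiao2019}. We know of no
earlier determination, even in order of magnitude, of the deadline budget as a
function of $m$.

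% ====================================================================
\section{The Selection Problem with Expiring Links}
\label{sec:model}

\subsection{Contacts and probes}
Each peer $j\in[K]=\{1,\dots,K\}$ has a stream of i.i.d.\ scores in $[0,1]$ with
unknown mean $\mu_j$. The streams are independent, and a probe of $j$ reveals its
next score. A \emph{schedule} with horizon $T$ is a chain of neighbour sets
\[
[K]=A_1\supseteq A_2\supseteq\dots\supseteq A_{T+1},\qquad |A_{T+1}|\ge K-m,
\]
where $0\le m\le K-1$. The members of $A_{T+1}$ are the \emph{survivors}. The
receiver knows $K,m,T$, learns $A_t$ at slot $t$, and may randomise. In each slot
$t\le T$ it may probe one member of $A_t$. An exchange with $J\in A_\tau$ at slot
$\tau\le T+1$ ends the episode, with regret
\[
R=\max_{j\in A_\tau}\mu_j-\mu_J .
\]
This is the selection regret of \citet{prose} when there is no drift and a transfer,
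once started, completes.

\begin{definition}[Three budgets]
Each budget is the least $T$ for which some policy meets the stated requirement for
all score laws.
\begin{itemize}
\item $\Td$: the exchange is at $\tau=T+1$, and $\E R\le\eps$ for every schedule.
\item $\Tu$: the exchange is at $\tau=T+1$, and
$\E[\max_{\text{schedules}}R]\le\eps$. The maximum is taken with the streams and the
receiver's random seed held fixed.
\item $\Ts$: the policy chooses $\tau\le T+1$, and $\E R\le\eps$ for every schedule.
\end{itemize}
\end{definition}

In $\Td$ and $\Ts$ mobility may be related to peer quality in any way, but it does
not react to the probes. The PROSE bound is of the second kind, because it holds on
one confidence event whichever peers remain.

\subsection{Conventions}
Throughout, $K\to\infty$ and $\eps\to0$ with $\eps\ge K^{-1/3}$. Logarithms are
natural. Put
\[
\ell=\log K,\qquad n_\star=\frac1{4e\eps^2},\qquad
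M=\lceil\ell^2/\eps^2\rceil,\qquad \kappa=\eps\ell^{-1/4}.
\]
Error terms are uniform in the laws and the schedule. They are also uniform in $m$,
except that \Cref{sec:uniform} assumes $m\to\infty$. They may depend on a small
constant $\eta>0$ and a large integer $G$, which are fixed first and sent to $0$ and
$\infty$ last.

An event is \emph{negligible} if its probability is $o(\eps)$. Since $R\le1$, such
an event adds $o(\eps)$ to the expected regret. A policy that runs out of time
chooses any survivor. For an upper bound it suffices to come within factors
arbitrarily close to $1$ of both the regret and the budget, and then to rescale
$\eps$; our proofs use only $\eps=\Omega(K^{-1/3})$.

By Hoeffding's inequality \citep{hoeffding1963}, an average of $M$ scores is further
than $\kappa$ from its mean with probability at most $2e^{-2\ell^{3/2}}$. Our
policies use at most two such averages per peer, so outside a negligible event all of
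them are \emph{accurate}, that is, within $\kappa$.

% ====================================================================
\section{Screens and Pilots}
\label{sec:tools}

The upper bounds share two components. A screen dismisses peers that do not exceed a
given level, and a pilot finds a suitable level. Each stage of a policy uses fresh
scores unless we say otherwise, so we may give each stage its own independent
streams.

\subsection{The screen}
Fix $a>0$ and $d\in(0,1]$. For a stream $X_1,X_2,\dots$ of peer $j$, the screen at
level $L$ \emph{rejects} $j$ at time
\[
\sigma_j(L)=\inf\{n\ge1:X_1+\dots+X_n\le n(L+d)-a\}.
\]
This time is non-increasing in $L$.

\begin{lemma}[Error and cost of the screen]
\label{lem:screen}
\begin{enumerate}
\item[(a)] $\Prb(\sigma_j(\mu_j-z)<\infty)\le p(z):=e^{-8a(z-d)}$ for every $z$.
\item[(b)] $\E\sigma_j(\mu_j)\le(a+2)/d$, and
$\Prb(\sigma_j(\mu_j)>n)\le e^{-nd^2/2}$ for $n\ge2a/d$.
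\item[(c)] Outside a negligible event,
$\sum_j\min\{\sigma_j(\mu_j),M\}\le K(a+2)/d+K/(\ell\eps^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $u=z-d>0$. By Hoeffding's lemma,
$\exp\bigl(8u\sum_{k\le n}(\mu_j-X_k-u)\bigr)$ is a supermartingale. At rejection it
is at least $e^{8ua}$, and the maximal inequality applies.

(b) The increments $\mu_j+d-X_k$ have mean $d$ and are at most $2$, and rejection
occurs when their sum reaches $a$. Wald's identity gives
$d\,\E\min\{\sigma_j(\mu_j),n\}\le a+2$ for all $n$. If $\sigma_j(\mu_j)>n\ge2a/d$,
then $\sum_{k\le n}(X_k-\mu_j)>nd/2$, and Hoeffding's inequality applies.

(c) The terms are independent and lie in $[0,M]$. By (b) and Hoeffding's inequality
the bound fails with probability $e^{-\Omega(K/\ell^6)}$.
\end{proof}

The \emph{standard screen} has $d=\sqrt e\,\eps/2$ and $a=1/(8\sqrt e\,\eps)$. Then
$p(z)=\exp\bigl(\frac12-z/(\sqrt e\,\eps)\bigr)$, and for all $z\ge0$,
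\begin{equation}
(a+2)/d=(1+o(1))\,n_\star,\qquad z\,p(z)\le\eps,\qquad z\sqrt{p(z)}\le2\eps .
\label{eq:standard}
\end{equation}

\subsection{The pilot}
Put each peer in a set $\Pi$ independently with probability $\rho=\ell^{-3}$, and
spend $M$ slots probing each member. A member's \emph{estimate} is its average
score, or $1$ if it leaves before its probes are complete. For $r\ge1$, let
$L^{(r)}$ be $\kappa$ plus the $r$th largest estimate, with $L^{(r)}=\kappa$ if
$|\Pi|<r$. The \emph{reserve} is the surviving member with the largest estimate, or
any survivor if no member survives. Put $s=K^{3/5}$.

\begin{lemma}[Level and reserve]
\label{lem:pilot}
Fix a family of at most $2K^2$ subsets of $[K]$ that contains every set
$\{j:\mu_j>x\}$. Outside a negligible event, the following hold for every schedule
and every $r$.
\begin{enumerate}
\item[(a)] The pilot takes $o(K/\eps^2)$ slots, its completed estimates are accurate,
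and $\bigl||B\cap\Pi|-\rho|B|\bigr|\le s$ for every $B$ in the family.
\item[(b)] At most $(r+s)/\rho$ peers have mean above $L^{(r)}$.
\item[(c)] If fewer than $r$ members of $\Pi$ leave, the reserve has mean at least
$L^{(r)}-2\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Hoeffding's inequality and a union bound, since
$(\rho K+s)M=O(K/(\ell\eps^2))$. A member with mean above $L^{(r)}$ has an estimate
strictly above $L^{(r)}-\kappa$. There are fewer than $r$ such members, so (a) gives
(b). Part (c) is trivial if $|\Pi|<r$. Otherwise one of the $r$ members with the
largest estimates survives, and the estimates of survivors are accurate.
\end{proof}

% ====================================================================
\section{Exchange at a Deadline}
\label{sec:deadline}

\subsection{The convoy lower bound}
The hard instance contains a convoy and several crowds at different distances below
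it. While probing, the receiver knows neither which convoy member will stay nor
which crowd will hide it. Each crowd constrains one quantile of that member's probe
count.

\begin{proposition}[Convoy lower bound]
\label{prop:convoy}
$\Td\ge(1-o(1))\bigl(Kn_\star+m\ell/(6\eps^2)\bigr)$.
\end{proposition}
\begin{proof}
Take a policy with horizon $T$ that meets the requirement. Relabelling the peers
uniformly at random before running it preserves the requirement, so we may assume
that the policy is symmetric. We use Bernoulli scores with means $\frac12+O(\eps)$,
for which the relative entropy is $\kl(p,q)=(2+o(1))(p-q)^2$.

Suppose first that $m\ge K/\ell^2$, and put $k=\lfloor m/\ell\rfloor=K^{1-o(1)}$ and
$z_g=G\eps/g$. The base instance has
\begin{itemize}
\item a \emph{convoy} of $m-Gk$ peers with mean $u=\frac12+G\eps$;
\item for each $g\in[G]$, a \emph{crowd} $B_g$ of $k$ peers with mean $u-z_g$;
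\item $K-m$ \emph{residents} with mean $\frac12$.
\end{itemize}
In all schedules below nobody leaves before slot $T+1$. Hence the law of $N_j$, the
number of probes of $j$ in the base instance, is the same for all of them.

\emph{Convoy members.} Fix a convoy member $j$ and $g\in[G]$. Let the survivors be
$j$, the crowd $B_g$ and the residents. Every other survivor is worse than $j$ by at
least $z_g$, so
\[
\Prb(J=j)\ge1-\eps/z_g=1-g/G .
\]
Let $\Prb'$ be the law obtained by lowering $\mu_j$ to $u-z_g$. Under $\Prb'$, peer
$j$ is interchangeable with the members of $B_g$, so $\Prb'(J=j)\le1/k$.

Let $\Lambda_n$ be the log-likelihood ratio of $\Prb$ to $\Prb'$ for the first $n$
scores of $j$, and put $t_g=(1-\eta)(g/G)^2\ell/(2\eps^2)$. Under $\Prb$ its
increments have mean $(2+o(1))z_g^2$ and variance $O(\eps^2)$. By Kolmogorov's
inequality, $\max_{n\le t_g}\Lambda_n\le(1-\eta/2)\ell$ with probability $1-o(1)$.
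The likelihood ratio of the whole transcript is $e^{\Lambda_{N_j}}$, and therefore
\[
\Prb(J=j,\ N_j\le t_g)\le K^{1-\eta/2}\,\Prb'(J=j)+o(1)=o(1).
\]
Thus $\Prb(N_j>t_g)\ge1-g/G-o(1)$ for every $g$. With $t_0=0$,
\begin{equation}
\E N_j\ge\sum_{g=1}^G(t_g-t_{g-1})\Prb(N_j>t_g)
\ge(1-\eta-o(1))\,\frac{(G-1)(2G-1)}{2G^2}\,\frac{\ell}{6\eps^2}.
\label{eq:convoy}
\end{equation}

\emph{Residents.} If $m>K/\sqrt\ell$, then $Kn_\star=o(m\ell/\eps^2)$ and summing
\eqref{eq:convoy} over the convoy suffices. Otherwise there are $(1-o(1))K$
residents. Let only the residents survive, and fix one of them, $j$. By symmetry
$\Prb(J\ne j)=1-o(1)$. Let $\Prb''$ be the law obtained by raising $\mu_j$ to
$\frac12+\sqrt e\,\eps$. The regret requirement forces $\Prb''(J\ne j)\le e^{-1/2}$.
The chain rule and data processing for relative entropy
\citep[Lemma~1]{kaufmann2016} give
\[
\E N_j\cdot\kl\bigl(\tfrac12,\tfrac12+\sqrt e\,\eps\bigr)
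\ge\kl\bigl(\Prb(J\ne j),\Prb''(J\ne j)\bigr)\ge\tfrac12-o(1).
\]
Hence $\E N_j\ge(1-o(1))n_\star$. This bound and \eqref{eq:convoy} concern disjoint
sets of peers under the same law, so they add in $T\ge\sum_j\E N_j$.

Finally, if $m<K/\ell^2$, then $m\ell/\eps^2=o(Kn_\star)$. In that case make all $K$
peers residents and use the second argument alone.
\end{proof}

\subsection{A matching policy}
The proof suggests that a promising peer should receive $U^2\ell/(2\eps^2)$ probes,
with $U$ uniform on $[0,1]$. Ordinary peers must first be removed by a screen, and
the screen alone can already incur regret $\eps$. The two errors must therefore
overlap: a good peer should be lost in the screen on the same occasions on which its
$U$ would have been too small anyway. We arrange this by deriving $U$ from the
screen.

Put $M_0=\lceil\sqrt\ell/\eps^2\rceil$ and
$n_g=\lceil(g/G)^2\ell/(2\eps^2)\rceil$. Peers that leave are skipped.
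\begin{enumerate}
\item Run the pilot and set $L=L^{(r)}$, where $r=\lfloor\rho m+s\rfloor+1$.
\item Run the standard screen at level $L$ on each peer, for at most $M_0$ probes. A
peer that is not rejected \emph{passes}.
\item If $j$ passes, repeat its screen $G-1$ more times, and let $F_j$ count the
rejections. Assign $j$ to a group $g_j$ drawn uniformly from $\{F_j+1,\dots,G\}$.
Take a \emph{ranking average} of $n_{g_j}$ fresh scores and a \emph{check average} of
$M_0$ further scores.
\item At the deadline, the \emph{finalists} are the reserve and, from each group, the
survivor with the largest ranking average (ties are broken by index). Choose the
finalist with the largest check average. For the reserve use its pilot estimate
instead, or $0$ if it has none.
\end{enumerate}

\begin{theorem}[The price of a departure]
\label{thm:deadline}
Uniformly in $0\le m\le K-1$,
\[
\Td=\frac{1+o(1)}{\eps^2}\Bigl(\frac K{4e}+\frac{m\log K}6\Bigr).
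\]
\end{theorem}
\begin{proof}
By \Cref{prop:convoy} it remains to analyse the policy. Apply \Cref{lem:pilot} with
the set of departing peers added to the family, and condition on a pilot satisfying
its conclusions. Fewer than $r$ members leave, so the reserve has mean at least
$L-2\kappa$. At most $m+O(K^{2/3})$ peers have mean above $L$.

\emph{The groups.} Imagine all $G$ screens of every peer drawn in advance, and let
$F_j$ count the rejections among them. Sort the $G$ runs with the rejections first,
breaking ties uniformly at random, and let $g_j$ be the position of the first run. By
exchangeability,
\begin{equation}
g_j\text{ is uniform on }[G]\text{ and independent of }F_j,
\qquad j\text{ passes}\iff g_j>F_j .
\label{eq:rank}
\end{equation}
For a passing peer this agrees with step 3.

\emph{Budget.} Count each peer's probes as though it never left. If $\mu_j>L$, then
by \eqref{eq:rank} the expected count is at most
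\[
(G+1)M_0+\frac1G\sum_{g=1}^Gn_g
=(1+o(1))\,\frac{(G+1)(2G+1)}{2G^2}\,\frac\ell{6\eps^2}.
\]
If $\mu_j\le L$, then by \Cref{lem:screen}(b) the peer passes with probability
$e^{-\Omega(\sqrt\ell)}$, so its expected count is at most $(1+o(1))n_\star$. The
counts are independent and $O(\ell/\eps^2)$. By Hoeffding's inequality their sum
exceeds its mean by $K/(\ell\eps^2)$ only on a negligible event. This gives the
claimed budget up to a factor $1+O(1/G)+o(1)$. We may now analyse the regret as if
the policy always finished.

\emph{Quality of the finalists.} Fix a best survivor $b$. A reserve with no pilot
estimate occurs only when $L=\kappa$; we then count its mean as $0$, which can only
increase the regret. Let $w_g$ be the survivor other than $b$ with the largest
ranking average in group $g$, if there is one. Let $Z\ge0$ be $\mu_b$ minus the
largest mean among the reserve and the $w_g$. With $z=(\mu_b-L)_+$ we have
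$Z\le z+2\kappa$. The best finalist has regret $0$ if $b$ wins a group, and regret
$Z$ otherwise.

Write $\bar X_j(n)$ for the average of the first $n$ scores in the ranking stream of
$j$, and define
\[
Y=\max_{j\ne b,\ g}\sqrt{2n_g}\,\bigl(\bar X_j(n_g)-\mu_j\bigr),\qquad
Y'=\max_g\sqrt{2n_g}\,\bigl(\mu_b-\bar X_b(n_g)\bigr).
\]
For $y>0$, Hoeffding's inequality gives $\Prb(Y>y)\le KGe^{-y^2}$ and
$\Prb(Y'>y)\le Ge^{-y^2}$. Hence $\Xi=\max\{1,(Y+Y')/\sqrt\ell\}$ has mean $1+o(1)$.
If $b$ enters group $g$ and loses there, then
\[
Z\le\mu_b-\mu_{w_g}\le\frac{Y+Y'}{\sqrt{2n_g}}\le\frac{\eps\,\Xi\,G}{g}.
\]
So, when $Z>0$, peer $b$ fails to win a group only if
$g_b/G\le\max\{F_b/G,\ \eps\Xi/Z\}$. By \eqref{eq:rank}, $g_b$ is uniform and
independent of $(F_b,Z,\Xi)$. The expected regret of the best finalist is therefore
at most
\[
\E\max\{ZF_b/G,\ \eps\Xi\}.
\]
Now $F_b$ is binomial with $G$ trials and some success probability $\pi\le p(z)$. By
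\eqref{eq:standard}, $z\pi\le\eps\le\eps\Xi$, and the last display is at most
\[
\eps\,\E\Xi+2\kappa+z\,\E|F_b/G-\pi|
\le\eps\,\E\Xi+2\kappa+z\sqrt{\pi/G}
\le\bigl(1+2/\sqrt G+o(1)\bigr)\eps .
\]

\emph{The final comparison.} The check averages are independent of the identities of
the finalists. Choosing among the finalists loses at most the sum of their absolute
estimation errors, whose expectation is at most $G/(2\sqrt{M_0})+\kappa=o(\eps)$.
\end{proof}

% ====================================================================
\section{Guarantees Uniform over Departures}
\label{sec:uniform}

A uniform guarantee must withstand the removal of the receiver's favourite peers,
one after another. The receiver thus needs an ordered list of $m+1$ peers, none much
worse than any peer after it or off the list. Suppose that listed peers are resolved
to within $y\eps$. Comparisons within the list require $y\le\frac12$, and the other
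peers must be resolved to within $(1-y)\eps$. This leads to the function
\begin{equation}
\Phi(u,v)=\inf_{0<y\le1/2}\Bigl\{\frac u{y^2}+\frac v{(1-y)^2}\Bigr\}
=\begin{cases}(u^{1/3}+v^{1/3})^3,&u\le v,\\[2pt] 4(u+v),&u\ge v.\end{cases}
\label{eq:phi}
\end{equation}
It is continuous on $[0,\infty)^2$, homogeneous of degree one, and at least $u+v$.

\subsection{The lower bound}

\begin{proposition}[Unresolved peers]
\label{prop:unif}
Let $m\to\infty$. For each $c>0$ there is $\eta>0$ with the following property. If
$T\le(1-c)\,\Phi(m,K-m)\log m/(2\eps^2)$, then for every policy that exchanges at
$T+1$ there are score laws under which $\max_{\text{schedules}}R\ge(1+\eta)\eps$ with
probability $1-o(1)$.
\end{proposition}
\begin{proof}
Take $\eta<1/3$ with $1/\eta$ an integer. Give peer $j$ Bernoulli scores with mean
$\frac12+\theta_j$. The offsets $\theta_j$ are drawn independently from
$\{i\eta\eps:i\in\mathbb Z,\ |i|\le2/\eta\}$, and each non-zero value has probability
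$m/(K\log m)$. With probability $1-o(1)$ only $o(m)$ offsets are non-zero. It
suffices to prove the conclusion under this prior.

Let nobody leave before slot $T+1$. Let $\mathcal F$ be generated by the seed and the
observed scores. The likelihood factorises over peers, so the offsets are independent
given $\mathcal F$. Define a list $j_1,\dots,j_{m+1}$ by letting $j_i$ be the
receiver's choice when exactly $j_1,\dots,j_{i-1}$ leave. The list is
$\mathcal F$-measurable, and
\begin{equation}
\max_{\text{schedules}}R\ge\theta_j-\theta_{j_i}
\quad\text{whenever $j$ comes after $j_i$ or is off the list.}
\label{eq:list}
\end{equation}
Let $N_j$ be the probe count of $j$. Put $k=\lceil\eta K\rceil$ and
\[
x_j=\sqrt{\frac{(1-\eta)\log m}{2\eps^2N_j}}\in(0,\infty].
\]

\emph{Claim.} Let $P$ be a set of $k$ peers and let
$0\le x\le\min\{2,\min_{j\in P}x_j\}$, both $\mathcal F$-measurable. With probability
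$1-o(1)$, the set $P$ contains an offset at least $(x-\eta)\eps$ and an offset at
most $-(x-\eta)\eps$.

When $x<\eta$ a zero offset serves both purposes, and $P$ contains one with
probability $1-o(1)$. When $x\ge\eta$, each $j\in P$ has
$N_j\le\bar n:=\log m/(\eta\eps)^2$. Let $S_{j,n}$ be the sum of the first $n$ scores
of $j$. Call $j$ \emph{typical} if $|S_{j,n}-n/2|\le(\log m)^{3/4}/\eps$ for all
$n\le\min\{N_j,\bar n\}$; this property is $\mathcal F$-measurable. By Kolmogorov's
inequality, a peer with zero offset is atypical with probability $o(1)$. The expected
number of atypical peers is thus $o(K)$, so with probability $1-o(1)$ at least half of
$P$ is typical.

For a typical $j\in P$, the log-likelihood ratio of offset $\theta$ to offset $0$ is
\[
\frac{N_j}2\log(1-4\theta^2)
+\Bigl(S_{j,N_j}-\frac{N_j}2\Bigr)\log\frac{1+2\theta}{1-2\theta}
=-2N_j\theta^2+o(\log m).
\]
All these likelihood ratios are at most $m^{o(1)}$, and those with
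$|\theta|\le x_j\eps$ are at least $m^{-1+\eta-o(1)}$. Hence each of the two offsets
$\pm\lfloor x/\eta\rfloor\eta\eps$ has posterior probability at least $m^{\eta/2}/K$.
By conditional independence, each is absent from $k/2$ typical members of $P$ with
probability at most $\exp(-\eta m^{\eta/2}/2)$. This proves the claim.

Let $y$ be the $2k$th largest value of $\min\{2,x_j\}$ on the list, and let $x$ be the
$k$th largest such value off the list. Set either to $0$ if there are too few peers.
Put $\zeta=1+3\eta<2$. There are three cases.
\begin{enumerate}
\item[(1)] $2y\ge\zeta$. Split the $2k$ listed peers with the largest $x_j$ into an
earlier and a later half. The claim gives an offset at most $-(y-\eta)\eps$ in the
earlier half and one at least $(y-\eta)\eps$ in the later half.
\item[(2)] $2y<\zeta\le x+y$. The claim gives an offset at least $(x-\eta)\eps$ off
the list. The list contains an offset at most $-(y-\eta)\eps$: by the claim if $y>0$,
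and because only $o(m)$ offsets are non-zero if $y=0$.
\item[(3)] $2y<\zeta$ and $x+y<\zeta$. Then at least $u=(m-2k)_+$ listed peers have
$x_j\le y$, and at least $v=(K-m-2k)_+$ unlisted peers have $x_j\le\zeta-y$.
Therefore
\[
T\ge\sum_jN_j=\frac{(1-\eta)\log m}{2\eps^2}\sum_jx_j^{-2}
\ge\frac{1-\eta}{\zeta^2}\,\Phi(u,v)\,\frac{\log m}{2\eps^2}.
\]
\end{enumerate}
By the properties of $\Phi$ noted after \eqref{eq:phi}, case (3) contradicts the
hypothesis once $\eta$ is small enough in terms of $c$. In cases (1) and (2),
\eqref{eq:list} gives regret at least $(\zeta-2\eta)\eps=(1+\eta)\eps$, outside an
event of probability $o(1)$.
\end{proof}

\subsection{The exact budget}

\begin{theorem}[Uniform selection]
\label{thm:uniform}
If $m\to\infty$, then
\[
\Tu=(1+o(1))\,\frac{\Phi(m,K-m)\log m}{2\eps^2}.
\]
In particular, $\Tu=(1+o(1))\,T^{\mathrm{PROSE}}$ whenever $m\ge K/2$.
\end{theorem}
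\begin{proof}
\Cref{prop:unif} gives the lower bound. We use two policies for the upper bound. In
both, the scores assigned to each stage and the negligible events do not depend on
the schedule.

\emph{Few departures: $m\le K/\ell^6$.} Here $\Phi(m,K-m)=(1+o(1))K$. Run the pilot
and set $L=L^{(m+1)}$. Screen each peer at level $L$ for at most $M$ probes, with
$d=\eps/2$ and $a=\log m/(4\eps)$. A peer that is not rejected receives the average of
these $M$ scores as an estimate. Choose the survivor with the largest estimate from
either stage.

By \Cref{lem:pilot}(b), $O(K/\ell^3)$ peers have mean above $L$, and together they
take $o(K/\eps^2)$ probes. By \Cref{lem:screen}(c), the others take at most
$(1+o(1))K\log m/(2\eps^2)$.

Fix a set $B$ of $m+1$ peers with the largest means. Under every schedule, $B$
contains a best survivor $b$. If $b$ is not rejected, then $R\le2\kappa$. Otherwise we
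use that $|\Pi|>m$, so some survivor has estimate at least $L-\kappa$, and
$\mu_J\ge L-2\kappa$. Hence $R\le W_b+2\kappa$, where
$W_j=\sup\{z:\sigma_j(\mu_j-z)<\infty\}$. By \Cref{lem:screen}(a),
$\Prb(W_j>z)\le m^{1-2z/\eps}$, and so
\[
\E\max_{j\in B}(W_j)_+\le\eps+\int_\eps^\infty(m+1)\,m^{1-2z/\eps}\,dz=(1+o(1))\eps .
\]

\emph{Many departures: $m>K/\ell^6$.} Here $\log m=(1+o(1))\ell$. Let
$m'=\min\{K,m+\lceil\eta K\rceil\}$, let $y$ attain the infimum defining
$\Phi(m',K-m')$, and put
\[
n=\Bigl\lceil\frac{\ell}{2(1-y)^2\eps^2}\Bigr\rceil
\ \le\ n'=\Bigl\lceil\frac{\ell}{2y^2\eps^2}\Bigr\rceil .
\]
Probe every peer $n$ times. Promote the $m'$ present peers with the largest averages,
or all of them if there are fewer, and continue probing these up to a total of $n'$
scores each. Choose the promoted survivor with the largest average. This takes at
most $(1+o(1))\Phi(m',K-m')\ell/(2\eps^2)$ probes.

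Let $\bar X_j(\cdot)$ denote the running average of peer $j$. The events
$\{\bar X_j(n')<\bar X_j(n)-\eta\eps\}$ are independent and have probability $o(1)$.
Outside a negligible event, fewer than $\eta K$ of them occur. If a best survivor $b$
is not promoted, then at least $\eta K$ promoted peers survive, and one of them has
$\bar X_j(n')\ge\bar X_j(n)-\eta\eps\ge\bar X_b(n)-\eta\eps$. If $b$ is promoted, then
$\bar X_J(n')\ge\bar X_b(n')$. Under every schedule, therefore,
\[
R\le\eta\eps+\max_{j,\ i\in\{n,n'\}}\bigl(\mu_j-\bar X_j(i)\bigr)
+\max_j\bigl(\bar X_j(n')-\mu_j\bigr).
\]
By the sub-Gaussian maximal inequality, the right-hand side has expectation at most
\[
\eta\eps+\sqrt{\frac{\log(2K)}{2n}}+\sqrt{\frac{\ell}{2n'}}\le(1+\eta+o(1))\eps .
\]
Letting $\eta\to0$ and using the continuity of $\Phi$ completes the proof.
\end{proof}

% ====================================================================
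\section{Optimal Stopping and the Induced Policy}
\label{sec:stop}

We now let the receiver choose when to exchange. \Cref{alg:stop} screens every peer
against the best pilot member still present. When that member leaves, the level
falls, and rejected peers may be reopened. Their screens resume where they stopped,
so no probe is repeated. The receiver exchanges at a moment when it has nothing left
to probe.

The first such moment is a risky choice. Wrongly rejecting a good peer saves work, so
the time at which the work runs out carries information about the errors made. We
therefore stop at a random idle slot, and use a queueing argument to show that this
slot is almost independent of the errors that matter.

\begin{algorithm}[ht]
\caption{Resumable screening with a random idle stop}
\label{alg:stop}
\begin{algorithmic}[1]
\State Run the pilot. Draw $U$ uniformly from $[U_0]$, where
$U_0=\lceil\eta Kn_\star\rceil$.
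\For{each subsequent slot $t$}
  \State $q_t\gets$ the largest pilot estimate in $A_t$, or $0$ if there is none;
  \ $L_t\gets q_t+2\kappa$
  \State Call $j\in A_t$ \emph{open} if it has had $n<M$ probes of the standard screen
  and $\sigma_j(L_t)>n$
  \If{some peer is open}
     \State probe the open peer of least index
  \ElsIf{this is the $U$th slot with no open peer (an \emph{idle} slot)}
     \State exchange with the present peer with the largest pilot estimate or
     $M$-probe screen average, or with any present peer if none has either
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Stability of idle slots]
\label{lem:queue}
Consider unit jobs, each with a release slot and a cancellation slot, under a fixed
priority order. In each slot a server completes the pending job of highest priority,
or is idle if none is pending. Adding $w$ jobs creates no idle slot and removes at
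most $w$.
\end{lemma}
\begin{proof}
It suffices to add one job. From its release onwards, the new pending set is the old
one together with at most one extra job. Releases and cancellations preserve this
property. So does service: if the new system serves the extra job while the old one
serves a job $y$, then $y$ becomes the extra job. If the old system is idle while the
new one is busy, the two coincide from then on.
\end{proof}

\begin{theorem}[Stopping cancels the price of departures]
\label{thm:stop}
Uniformly in $0\le m\le K-1$,
\[
\Ts=(1+o(1))\,\frac K{4e\eps^2}.
\]
The upper bound is attained without knowledge of $m$.
\end{theorem}
\begin{proof}
When nobody leaves, stopping early gives no advantage, so the lower bound is
\Cref{prop:convoy} with $m=0$. For the upper bound, run \Cref{alg:stop} with
$T=\lceil(1+2\eta)Kn_\star\rceil$. For the analysis set $A_t=A_{T+1}$ for $t>T$, and
let the probing continue for ever. Apply \Cref{lem:pilot} to the sets
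$\{j\in A_t:\mu_j>x\}$, of which there are at most $K(K+1)$, and condition on a pilot
satisfying its conclusions. The levels $L_t$ are now deterministic and
non-increasing.

\emph{Few peers ever exceed the level.} Let
\[
H=\{j:\ j\in A_t\text{ and }\mu_j>L_t\text{ for some slot $t$ after the pilot}\}.
\]
Divide the slots into at most $1/\kappa+1$ intervals on which
$\lfloor q_t/\kappa\rfloor$ is constant. Consider an interval starting at $t_0$. A
peer that qualifies for $H$ during it belongs to
$\{j\in A_{t_0}:\mu_j>q_{t_0}+\kappa\}$. By accuracy this set contains no pilot
member, so it has at most $s/\rho$ elements. Since $\eps=\Omega(K^{-1/3})$,
\begin{equation}
|H|\le(1/\kappa+1)\,s/\rho=O(K^{14/15}\ell^4).
\label{eq:H}
\end{equation}

\emph{Budget.} A peer $j\notin H$ faces only levels at least $\mu_j$, so it receives
at most $\min\{\sigma_j(\mu_j),M\}$ screen probes. The peers in $H$ receive at most
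$M|H|=o(Kn_\star)$ in total. By \Cref{lem:screen}(c), outside a negligible event the
pilot and the screens together take at most $(1+o(1))Kn_\star$ slots. At least $U_0$
idle slots then occur by slot $T$.

\emph{Regret at an idle slot.} Fix a best peer $b_t$ of $A_t$ for each $t$, and put
\[
\lambda_t=(\mu_{b_t}-L_t)_+\,\mathbf 1\{\sigma_{b_t}(L_t)<\infty\}.
\]
At an idle slot, $b_t$ either has $M$ screen probes or is rejected at level $L_t$. In
the first case accuracy gives $R\le2\kappa$. In the second we use
$\mu_J\ge q_t-\kappa=L_t-3\kappa$. In both cases $R\le\lambda_t+3\kappa$. By
\Cref{lem:screen}(a) and \eqref{eq:standard},
\begin{equation}
\E\lambda_t\le\eps\quad\text{for every fixed }t.
\label{eq:fixed}
\end{equation}
Moreover $\max_t\lambda_t\le\eps\ell^2$, except on an event of probability at most
$Kp(\eps\ell^2)$, which is negligible.

\emph{Decoupling the stopping time.} Regard the $n$th screen probe of $j$, for
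$n\le M$, as a job. It is released at the first slot after the pilot with
$\sigma_j(L_t)\ge n$, and it is cancelled when $j$ leaves. Because $\sigma_j(L_t)$ is
non-decreasing in $t$, the algorithm is exactly the server of \Cref{lem:queue} under
the lexicographic order on $(j,n)$.

Let $I$ be the set of its first $U_0$ idle slots. Let $I'$ be the corresponding set
when all jobs of peers in $H$ are deleted. \Cref{lem:queue} gives
$|I\setminus I'|\le M|H|$. Since $\tau$ is uniform on $I$, the mean of $\lambda_\tau$
given the streams is
\[
\frac1{U_0}\sum_{t\in I}\lambda_t
\le\frac1{U_0}\sum_{t\in I'}\lambda_t+\frac{M|H|}{U_0}\max_t\lambda_t .
\]
The set $I'$ depends only on the screen streams of peers outside $H$. The variables
$\lambda_t$ depend only on those of peers in $H$, because $\lambda_t=0$ when
$b_t\notin H$. By independence and \eqref{eq:fixed}, the first term on the right has
expectation at most $\eps$. By \eqref{eq:H}, the second is
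$O(K^{-1/15}\ell^8\eps)$ outside a negligible event. Hence $\E R\le(1+o(1))\eps$.
\end{proof}

% ====================================================================
\section{Special Cases and Limits}
\label{sec:limits}

\begin{corollary}[Value of optimal stopping]
Uniformly in $m$,
\[
\frac{\Td}{\Ts}=(1+o(1))\Bigl(1+\frac{2e}3\,\frac{m\log K}K\Bigr).
\]
Thus the freedom to stop has no first-order value when $m=o(K/\log K)$, and it saves
an unbounded factor when $m\log K/K\to\infty$.
\end{corollary}

\begin{corollary}[Unrestricted departures]
For $m=K-1$, the budget \eqref{eq:prose} exceeds $\Tu$, $\Td$ and $\Ts$ by factors
asymptotic to $1$, $12$ and $8e\log K$ respectively. In this case $\Td$ is attained,
to first order, by a policy whose probe counts do not depend on the scores.
\end{corollary}
\begin{proof}
The ratios follow from \Cref{thm:deadline,thm:uniform,thm:stop}. For the last
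statement, omit the pilot, the reserve and the screens from the policy of
\Cref{sec:deadline}, and draw each $g_j$ uniformly from $[G]$. A single survivor
gives no regret. Otherwise the proof of \Cref{thm:deadline} applies with $F_b=0$. It
gives regret at most $\eps\,\E\Xi+o(\eps)$ with $(1+O(1/G)+o(1))K\ell/(6\eps^2)$
probes.
\end{proof}

% ====================================================================
\section{Discussion}
\label{sec:discussion}

The lower bounds use a large group of peers that leaves just before the exchange.
\Cref{thm:stop} shows that, for a fixed schedule, the damage depends on this
coincidence of timing. Independent exponential link lifetimes form a narrower class
of schedules, and we do not determine its optimal budget.

As in \citet{prose}, regret is measured against the best peer still present, so it
does not charge for a better peer that left during probing. Our upper bounds do not
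cover arrivals or drift. The constants are asymptotic and the error terms decay
slowly, so the policies establish limits and are not tuned for small neighbourhoods.
We leave open the range $\eps<K^{-1/3}$ and the constant in $\Tu$ for bounded $m$.

% ====================================================================
\section{Conclusion}
\label{sec:conclusion}

We determined how far the PROSE selection bound can be improved when links expire. As
a guarantee over all departures at once, it is optimal as soon as half of the peers
may leave. Against an unrestricted fixed schedule with a deadline, its budget can be
divided by twelve and by no more. If the receiver also chooses the moment of
exchange, the logarithm disappears and the budget falls to that of a static network.

% ====================================================================
\end{document}
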